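# A Direct Proof of Identifiability for Orthogonal Boolean Matrix Tri-Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Boolean matrix tri-factorization (BMTF) describes a binary matrix $\mathbf{X}$ by row clusters, column clusters, and a matrix $\mathbf{S}$ that links them. Kolomvakis, Vandaele and Gillis proved that an orthogonal BMTF is unique when no cluster is empty and the rows and columns of $\mathbf{S}$ are distinct and non-zero. Their proof uses an auxiliary lemma and two applications of a uniqueness theorem for orthogonal nonnegative matrix factorization. We prove the same result from the definitions, with a single counting step that also gives the three factors explicitly. We then check that the assumptions are necessary.**

***Index Terms*—Boolean matrix tri-factorization, identifiability, orthogonality, co-clustering.**

## I. Introduction

A tri-factorization represents a matrix $\mathbf{X}$ by three factors: $\mathbf{W}$ groups the rows, $\mathbf{H}$ groups the columns, and $\mathbf{S}$ records how the groups interact. Ding et al. [2] studied nonnegative factors under orthogonality constraints, which make the groups disjoint. Kolomvakis, Vandaele and Gillis [1] introduced the Boolean model, BMTF. Their main theorem states that orthogonal BMTF is identifiable under natural non-degeneracy conditions. They derive it from the uniqueness of orthogonal nonnegative matrix factorization (ONMF) [3, Th. 4.40], and we know of no other published proof.

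Related results exist for block models. The closest is due to Wang and Zeng [4, Prop. 1], who identify the clusters of a tensor block model whose core has no repeated slices. In their model the clusters are non-empty and cover all indices, whereas an orthogonal BMTF may have empty clusters and unassigned indices. A criterion based on distinct rows also appears for multilayer degree-corrected block models [5, Th. 2.1]. Other uniqueness results for tri-factorizations assume rank conditions; see, e.g., [6], [7]. These do not cover the theorem of [1], in which $\mathbf{S}$ may be rank deficient.

**Contribution and outline of the paper.** We give a short, self-contained proof of [1, Th. 1]. Its ingredients are familiar. Viewing clusters as classes of identical rows is standard for block models [4], and both a submatrix argument and a pigeonhole count appear in [1]. The simplification comes from applying the count to one representative of each cluster in $\mathbf{X}$ itself. This determines all three factors, so neither the ONMF theorem nor the auxiliary lemma is needed. Section II sets up the model. Section III contains the proof and compares it with earlier arguments. Section IV proves the converse, and Section V concludes.

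## II. Orthogonal Boolean matrix tri-factorization

We use the definitions of [1], in the case of exact factorizations. The ranks $r_1$ and $r_2$ are positive integers, and the Boolean product of two binary matrices is $(\mathbf{A}\circ\mathbf{B})(i,j)=\bigvee_k \mathbf{A}(i,k)\mathbf{B}(k,j)$.

**Definition 1** (Orthogonal BMTF)**.** *An orthogonal BMTF of $\mathbf{X}\in\{0,1\}^{m\times n}$ with ranks $(r_1,r_2)$ is a factorization $\mathbf{X}=\mathbf{W}\circ\mathbf{S}\circ\mathbf{H}$ in which $\mathbf{W}\in\{0,1\}^{m\times r_1}$ has pairwise orthogonal columns, $\mathbf{S}\in\{0,1\}^{r_1\times r_2}$, and $\mathbf{H}\in\{0,1\}^{r_2\times n}$ has pairwise orthogonal rows.*

The row clusters are $R_k=\{i \mid \mathbf{W}(i,k)=1\}$ and the column clusters are $C_\ell=\{j \mid \mathbf{H}(\ell,j)=1\}$. Orthogonality says that the $R_k$ are pairwise disjoint, and that the $C_\ell$ are too. In $\mathbf{X}(i,j)=\bigvee_{k,\ell}\mathbf{W}(i,k)\mathbf{S}(k,\ell)\mathbf{H}(\ell,j)$, at most one pair $(k,\ell)$ therefore has $\mathbf{W}(i,k)=\mathbf{H}(\ell,j)=1$. Entry by entry, the factorization reads

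$$
\mathbf{X}(i,j)=
\begin{cases}
\mathbf{S}(k,\ell) & \text{if } i\in R_k \text{ and } j\in C_\ell,\\
0 & \text{if } i \text{ or } j \text{ is in no cluster.}
\end{cases}
\tag{1}
$$

**Definition 2** (Uniqueness)**.** *An orthogonal BMTF $(\mathbf{W},\mathbf{S},\mathbf{H})$ of $\mathbf{X}$ is unique if every orthogonal BMTF of $\mathbf{X}$ with the same ranks is obtained from it by renumbering the clusters, that is, equals $\big(\mathbf{W}(:,\pi_1),\,\mathbf{S}(\pi_1,\pi_2),\,\mathbf{H}(\pi_2,:)\big)$ for some permutations $\pi_1$ and $\pi_2$.*

## III. Identifiability via Representatives

Let us state the theorem of [1] and prove it from (1) alone.

**Theorem 1** ([1, Th. 1])**.** *Consider an orthogonal BMTF $\mathbf{X}=\mathbf{W}\circ\mathbf{S}\circ\mathbf{H}$ with ranks $(r_1,r_2)$. Suppose that no cluster is empty, that the rows of $\mathbf{S}$ are distinct and non-zero, and that the columns of $\mathbf{S}$ are distinct and non-zero. Then this orthogonal BMTF is unique.*

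*Proof.* Fix representatives $i_k\in R_k$ and $j_\ell\in C_\ell$ for all $k$ and $\ell$. By (1), $\mathbf{X}(i_k,j_\ell)=\mathbf{S}(k,\ell)$. Hence the $r_1$ rows $\mathbf{X}(i_k,:)$ are distinct and non-zero, and so are the $r_2$ columns $\mathbf{X}(:,j_\ell)$.

Let $(\mathbf{W}',\mathbf{S}',\mathbf{H}')$ be any orthogonal BMTF of $\mathbf{X}$ with ranks $(r_1,r_2)$. By (1) for this factorization, rows of $\mathbf{X}$ in the same cluster of $\mathbf{W}'$ are equal, and rows in no cluster are zero. So $i_1,\dots,i_{r_1}$ lie in $r_1$ different clusters of $\mathbf{W}'$, that is, one in each. Renumber these clusters so that the $k$th contains $i_k$. A row of $\mathbf{X}$ then equals $\mathbf{X}(i_k,:)$ if it is in the $k$th cluster, and $\mathbf{0}$ if it is in none. As these $r_1+1$ vectors are distinct,

$$
\mathbf{W}'(i,k)=1 \iff \mathbf{X}(i,:)=\mathbf{X}(i_k,:). \tag{2}
$$

By symmetry, after renumbering the column clusters,

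$$
\mathbf{H}'(\ell,j)=1 \iff \mathbf{X}(:,j)=\mathbf{X}(:,j_\ell), \tag{3}
$$

and then (1) gives

$$
\mathbf{S}'(k,\ell)=\mathbf{X}(i_k,j_\ell). \tag{4}
$$

The right-hand sides of (2)–(4) do not depend on $(\mathbf{W}',\mathbf{S}',\mathbf{H}')$, so all such factorizations coincide after renumbering. □

Note that the assumptions are placed on $(\mathbf{W},\mathbf{S},\mathbf{H})$ only. A priori, the competing factorization may have empty clusters, and $\mathbf{S}'$ may have zero or repeated rows and columns. Both factorizations may leave indices unassigned.

**Comparison with earlier arguments.** The proof in [1] has three stages:

1. It replaces the Boolean product by the ordinary one, and checks that $(\mathbf{WS})\mathbf{H}$ and $\mathbf{W}(\mathbf{SH})$ satisfy the hypotheses of the ONMF theorem.
2. It invokes that theorem twice to identify $\mathbf{H}$ and $\mathbf{W}$. The theorem concerns real factors, which are determined only up to scaling and permutation, and it is proved elsewhere [3].
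3. It identifies $\mathbf{S}$ through a separate lemma on the factorizations of $\mathbf{S}$ itself, proved by a pigeonhole count.

Our first paragraph plays the role of the check in stage 1. The count from stage 3, applied to the representatives, then does the work of stage 2 as well, and $\mathbf{S}$ is read off as a submatrix of $\mathbf{X}$. The only operation performed on rows and columns is to compare them for equality.

A reduction to the block model of [4] would not be shorter. It would have to account for the unassigned indices and show that the competing factorization has no empty cluster. The latter is already the counting step above, and the cited proposition would still need its own proof.

**Recovering the factors.** The proof is constructive. Under the assumptions of Theorem 1, (2) and (3) show that the clusters are the classes of equal non-zero rows and of equal non-zero columns of $\mathbf{X}$. By (4), $\mathbf{S}$ is what remains of $\mathbf{X}$ after deleting the zero rows and columns and keeping one copy of each of the others. A radix sort of the rows and of the columns therefore finds the ranks, the clusters and $\mathbf{S}$ in $O(mn)$ operations.

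## IV. Necessity of the Assumptions

Formula (1) also gives the converse of Theorem 1, which is not used in Section III. The empty-cluster case below was observed in [1], and the merging of clusters corresponds to a reducible core in the sense of [4].

**Proposition 1.** *A unique orthogonal BMTF satisfies all the assumptions of Theorem 1.*

*Proof.* By symmetry, it suffices to treat the rows. If some $R_k$ is empty, flip an entry of $\mathbf{S}(k,:)$. This preserves (1) and changes the number of ones in $\mathbf{S}$, which no renumbering can do. Hence no row cluster is empty.

If $\mathbf{S}(k,:)=\mathbf{0}$, remove all the elements of $R_k$. If $\mathbf{S}(k,:)=\mathbf{S}(p,:)$ with $p\neq k$, move all the elements of $R_k$ to $R_p$. Either change keeps the clusters disjoint, preserves (1), and creates an empty row cluster, which again no renumbering can do. Hence the rows of $\mathbf{S}$ are non-zero and distinct. □

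## V. Conclusion

We proved the identifiability theorem of [1] at full strength and without any auxiliary result. The representatives of the given clusters must fall one in each cluster of any other orthogonal BMTF with the same ranks, and this fixes all three factors. The assumptions of the theorem are also necessary. The argument relies on rows in a common cluster being equal, so the identifiability of BMTF with overlapping clusters requires other ideas.
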